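\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Square-Root Law for Monotone Score Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an agent can lose on $d$ performance metrics without lowering any of $k$ published scores, when the scores may be arbitrary monotone functions.
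We assume that metrics are nonnegative and can be freely lowered, and we measure the loss in a symmetric norm.
When the feasible set is invariant under permuting the metrics, we determine the optimal trade-off, up to a constant factor in the loss and a factor polylogarithmic in $d$ in the number of scores.
A single design, which reports the largest metric in each of several random groups, attains this trade-off for all such sets and norms.
In particular, if an agent divides a budget of effort among $d\gg k\log^2 k$ identical tasks, the share it can withdraw unnoticed from $t\le k$ tasks under the best design is $\sqrt{t/k}$, up to logarithmic factors.
Without permutation invariance, we determine the number of scores up to a square.
For additive budgets and the worst-metric loss, we determine it up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Agencies that rate hospitals or schools record many performance metrics and publish a few scores.
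The rated institutions then work toward the scores.
Goodhart's law warns that they may raise every score while some metrics fall.
Kabra, Karzand, Lechner, Srebro and Wang~\cite{kabra} turned this warning into a design problem: find the fewest scores for which improving all scores forces an improvement in all metrics.
They solved it for linear scores, on feasible sets with non-empty relative interior.
Their savings come from exact linear dependencies among the metrics, and a full-dimensional feasible set needs as many scores as it has metrics.

An agency that wants a short list of scores for such a set must therefore tolerate some loss.
Karzand~\cite{karzand} recently studied the trade-off between this loss and the number of linear scores.
But an agency can also use thresholds, ranks, star ratings or learned formulas.
This leaves a basic question: \emph{how much loss is unavoidable with $k$ scores, however they are computed?}

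We answer this question for all monotone scores, up to logarithmic factors, when metrics can be freely lowered and play symmetric roles.
The answer differs sharply from the linear one.
Suppose that an agent has a unit budget and a quadratic cost for each metric.
Under any $k$ linear scores, some metric can fall by $\sqrt{1-k/d}$ while all scores stay fixed.
For $k\ll d$, this is almost the whole range of the metric.
Under the best $k$ monotone scores, the largest unnoticed fall is $k^{-1/4}$, up to powers of $\log d$.

\subsection{Designing monotone scores with a tolerance}\label{sec:model}

An agent's performance is a vector $f$ in a non-empty set $\F\subseteq\R^d_+$.
Coordinate $f_i$ measures metric $i$ above the level reached with no effort.
The agency publishes a score function $S:\F\to\R^k$.
Vectors are compared coordinatewise.

\paragraph*{Design objective}
A move from $f$ to $f'$ is \emph{unnoticed} if $S(f')\ge S(f)$.
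Its \emph{losses} are the coordinates of $(f-f')_+$.
We aggregate them with a \emph{symmetric norm}, meaning a norm that is invariant under permutations and sign changes of coordinates.
Examples are the largest loss, the total loss, and the sum of the $t$ largest losses.
Define
\[
  \Loss(S)=\sup\bigl\{\norm{(f-f')_+} : f,f'\in\F,\ S(f')\ge S(f)\bigr\}.
\]
The improvement objective of~\cite{kabra} is the requirement $\Loss(S)=0$.
A positive bound on $\Loss(S)$ corresponds to the absolute deviation model of~\cite{karzand}.

\paragraph*{Design restriction}
We only require that $S$ be \emph{monotone}: $f'\ge f$ implies $S(f')\ge S(f)$.
An agent that improves every metric is then never penalized.
Scores need not be linear or continuous.

\paragraph*{Assumptions on metrics}
Our lower bounds use the following properties.
\begin{enumerate}
  \item \textbf{Free disposal.} If $f\in\F$ and $0\le g\le f$, then $g\in\F$.
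  \item \textbf{Exchangeability.} Permuting the coordinates of a point of $\F$ gives a point of $\F$.
\end{enumerate}
Both hold when an agent divides a budget among tasks of equal difficulty.
Section~\ref{sec:general} drops the second property.
We never assume convexity.

\paragraph*{Minimal design problem}
Let $\eps_k(\F)$ be the infimum of $\Loss(S)$ over all monotone $S:\F\to\R^k$, where $k\ge1$.
The problem is to determine $\eps_k(\F)$ and to find scores that come close to it.

\subsection{Our contributions}

Table~\ref{tab:summary} collects the results.
\begin{enumerate}
  \item Our main result is a lower bound for arbitrary monotone scores (Theorem~\ref{thm:lower}).
  Suppose that $\F$ is exchangeable with free disposal, and fix any $v\in\F$.
  Every system of $k\ll d/\log^2 d$ scores admits one unnoticed move in which, for all $t\le k$, the $t$-th largest loss is at least the entry of $v$ of rank about $\sqrt{kt}$.
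  Ranks here are up to logarithmic factors.

  \item Maxima over random groups of metrics match this bound (Theorem~\ref{thm:design}).
  Hence one design with $O(k\log^2(2k)\log(2d))$ scores has loss at most $6\eps_k(\F)$, for every exchangeable $\F$ with free disposal and every symmetric norm (Theorem~\ref{thm:frontier}).
  The design depends only on $k$ and $d$.

  \item Under free disposal alone, few scores suffice exactly when all feasible points are approximately sparse, up to a square and logarithmic factors (Theorem~\ref{thm:sparse}).
  We remove the square for additive budgets with unequal costs, under the worst-metric loss (Theorem~\ref{thm:additive}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Metrics $\F$ & Norm & Result & Reference\\
\midrule
Exchangeable & any symmetric & $\eps_k\approx\Psi_k(\F)$ & Theorem~\ref{thm:frontier}\\
Nonnegative $\ell_p$ ball & $\ell_q$, $q>p$ & $\eps_k\approx k^{-\min\{1/p-1/q,\;1/(2p)\}}$ & Example~\ref{ex:lp}\\
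General & any symmetric & $\sigma_k(\F)\lesssim\eps_k\lesssim\sigma_{\sqrt k}(\F)$ & Theorem~\ref{thm:sparse}\\
Additive budget & $\ell_\infty$ & loss $\eps$ takes $\approx\kappa(\eps)$ scores & Theorem~\ref{thm:additive}\\
\bottomrule
\end{tabular}
\caption{All rows assume free disposal.
They hide constant factors in the loss and powers of $\log d$ in the number of scores.
The first two rows assume $d\ge Ck\log^2(2k)$ for an absolute constant $C$.
We define $\Psi$, $\sigma$ and $\kappa$ in \eqref{eq:psi}, \eqref{eq:sigma} and \eqref{eq:kappa}.}
\label{tab:summary}
\end{table}

\subsection{Related work}

The diversion of effort from poorly measured tasks is central to multitask principal-agent theory~\cite{holmstrom}.
It also arises in strategic classification~\cite{kleinberg} and reward design~\cite{zhuang}.
Kabra et al.~\cite{kabra} study how many linear scores prevent it, and Brockhoff and Zitzler~\cite{brockhoff} study the selection of objectives on finite sets.
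The closest work is Karzand's~\cite{karzand}.
It finds the exact trade-off for linear scores in several cases, including $\ell_p$ balls with $\ell_p$ loss, where sums over blocks are optimal.
Our trade-off is approximate, but it covers all monotone scores and all symmetric norms.

Our lower bound joins two known extremes.
Consider $k$ monotone preferences over subsets of a large set of items.
Dushnik's work on order dimension~\cite{dushnik} gives a single item and a disjoint set of $O(\sqrt k)$ items that everyone weakly prefers to it.
This is the case $t=1$ of our theorem, and it has been studied in much finer detail~\cite{spencer,furedi,kierstead}.
At the other extreme, Manurangsi and Suksompong~\cite{agreeable} find a set that everyone weakly prefers to its complement and that exceeds it in size by at most $k$.
We handle the intermediate sizes $t$, and we handle all of them in a single move.
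Our tool is a one-sided concentration inequality for two product measures.
It is a weighted, multi-valued variant of an inequality of Talagrand~\cite[Sec.~2.3]{talagrand}, and we prove it by his induction method.

The ingredients of our design are standard.
Random groups that isolate elements are known in group testing as selectors and list-disjunct families~\cite{debonis,indyk}.
Boldi and Vigna~\cite{boldi} store maxima over random groups to approximate a function.
Lower bounds from group testing constrain tests of this form, whereas ours constrains every monotone function.
Comparing a compression scheme with best sparse approximation follows the practice of compressed sensing~\cite{cohen}.

\subsection{Notation}

For $v\in\R^d_+$ and real $t\ge1$, we write $v_{[t]}$ for the $\lceil t\rceil$-th largest coordinate of $v$.
We set $v_{[t]}=0$ when $t>d$.
For $A\subseteq[d]$, the vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere.
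We use the standard fact that a symmetric norm satisfies $\norm{u}\le\norm{v}$ whenever $u,v\ge0$ and $u_{[t]}\le v_{[t]}$ for all $t$.
We write $\log$ for the logarithm to base $2$.

\subsection{Organization}

Section~\ref{sec:exchangeable} presents the design and the lower bound, and Section~\ref{sec:general} treats metrics that are not exchangeable.
Appendix~\ref{app:proofs} contains the proofs that are not given in the text.
Appendix~\ref{app:lemmas} proves the concentration inequality.

\section{Minimal design problem for exchangeable metrics}\label{sec:exchangeable}

We first give a design whose guarantee holds on all of $\R^d_+$.
We then show that no monotone design does much better on an exchangeable set with free disposal, and we work out examples.

\subsection{Design proposal}

A sum lets many tiny gains hide one large loss.
A maximum does not: a large metric that falls can only be hidden by another large metric in the same group.
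An agent with a limited budget has few large metrics, so a random group of the right size often contains exactly one of them.
Algorithm~\ref{alg:design} uses groups of several sizes.

\begin{algorithm}[h]
\begin{algorithmic}[1]
  \State Given: the number of metrics $d$ and an integer $K\ge1$.
  \For{each power of two $n$ with $\sqrt K\le n\le 2K$}
    \State Draw $\lceil 90K\ln(d+1)\rceil$ groups $R\subseteq[d]$, including each metric independently with probability $\frac1{2n}$.
  \EndFor
  \State For each group $R$, publish the score $S_R(f)=\max_{i\in R}f_i$, with $\max\emptyset=0$.
\end{algorithmic}
\caption{Design by group maxima}
\label{alg:design}
\end{algorithm}

\begin{theorem}\label{thm:design}
Algorithm~\ref{alg:design} outputs $O(K\log(2K)\log(2d))$ monotone scores.
With probability greater than $1-1/d^2$, every pair $f,f'\in\R^d_+$ with $S(f')\ge S(f)$ satisfies
\begin{equation}\label{eq:design}
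  \bigl((f-f')_+\bigr)_{[t]}\le f'_{[\sqrt{Kt}\,]}\qquad\text{for } t=1,\dots,K.
\end{equation}
\end{theorem}

We write $S^{(K)}$ for any output that satisfies \eqref{eq:design}.
The guarantee covers all pairs, so the groups can be made public.

\subsection{Proposed design is near-minimal}

The rank $\sqrt{Kt}$ in \eqref{eq:design} is forced on every monotone design.
For $v\in\R^d_+$, let
\[
  \F_v=\{f\in\R^d_+ : f_{[t]}\le v_{[t]}\text{ for all }t\}.
\]
This is the smallest exchangeable set with free disposal that contains $v$.

\begin{theorem}[Square-root law]\label{thm:lower}
There is an absolute constant $C\ge1$ with the following property.
Let $d\ge Ck\log^2(2k)$, $K\ge Ck\log(2k)$ and $v\in\R^d_+$.
For every monotone $S:\F_v\to\R^k$, there are $f,f'\in\F_v$ with disjoint supports such that $S(f')\ge S(f)$ and
\[
  \bigl((f-f')_+\bigr)_{[t]}=f_{[t]}\ge v_{[\sqrt{Kt}\,]}\qquad\text{for } t=1,\dots,k.
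\]
\end{theorem}

To see where the square root comes from, consider binary metrics and one value of $t$.
Let the agent move from a random set of $t$ metrics to an independent random set of $n\gg t$ metrics.
A given monotone score notices this move with probability $O(t/n)$.
When it does, the agent can \emph{repair} the score by raising further, carefully chosen metrics.
Our concentration inequality shows that the expected size of this repair is also $O(t/n)$, whatever the score is.
By monotonicity, repairs for different scores do not undo each other.
The agent thus raises about $n+kt/n$ metrics in total, and this is smallest at $n=\sqrt{kt}$.

The proof has two further tasks.
It must keep the repairs away from the abandoned metrics, and it must treat all values of $t$ together.
Theorem~\ref{thm:lower} concerns the $k$ largest entries of the loss vector.
For the others we use the next lemma, a form of the agreeable-set theorem of~\cite{agreeable}.

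\begin{lemma}\label{lem:halving}
Let $\F$ have free disposal, let $S:\F\to\R^k$ be monotone, and let $v\in\F$.
There is a partition $[d]=A\cup B\cup J$ with $|J|\le k$ such that $S(v_{A\cup J})\ge S(v_B)$ and $S(v_{B\cup J})\ge S(v_A)$.
Consequently, $\norm{(v_{[k+t]})_{t=1}^d}\le2\,\Loss(S)$ for every symmetric norm.
\end{lemma}

Together these results identify the quantity that governs the trade-off:
\begin{equation}\label{eq:psi}
  \Psi_K(\F)=\sup_{v\in\F}\ \norm{\bigl(v_{[\max\{t,\sqrt{Kt}\}]}\bigr)_{t=1}^d}.
\end{equation}

\begin{theorem}\label{thm:frontier}
Let $C$ be as in Theorem~\ref{thm:lower}.
\begin{enumerate}
  \item For every $\F\subseteq\R^d_+$ and every symmetric norm, $\Loss(S^{(K)})\le2\Psi_K(\F)$.
  \item If $\F$ is exchangeable with free disposal, $d\ge Ck\log^2(2k)$ and $K\ge Ck\log(2k)$, then $\eps_k(\F)\ge\frac13\Psi_K(\F)$ for every symmetric norm.
  \item For all $k$ and $d$, there is one monotone function $S^\ast$ on $\R^d_+$, with $O(k\log^2(2k)\log(2d))$ scores, such that
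  \[
    \Loss(S^\ast)\le6\,\eps_k(\F)
  \]
  for every exchangeable $\F$ with free disposal and every symmetric norm.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take an unnoticed move from $f$ to $f'$.
For $t\le K$, the $t$-th largest loss is at most $f'_{[\sqrt{Kt}]}$ by \eqref{eq:design}.
For $t>K$, it is at most $f_{[t]}$, because $f'\ge0$.
Each of these two parts of the loss vector has norm at most $\Psi_K(\F)$.

(2) Fix $v\in\F$ and a monotone $S:\F\to\R^k$.
Split the vector in \eqref{eq:psi} after its first $k$ entries.
Since $\F_v\subseteq\F$, the first part has norm at most $\Loss(S)$ by Theorem~\ref{thm:lower}.
For $t>k$, entry $t$ is at most $v_{[t]}$, so the second part has norm at most $2\,\Loss(S)$ by Lemma~\ref{lem:halving}.

(3) If $d<Ck\log^2(2k)$, publish all metrics.
Otherwise take $S^\ast=S^{(K)}$ with $K=\lceil Ck\log(2k)\rceil$, and combine (1) and (2).
\end{proof}

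\begin{remark}[Optimality objective]
Kabra et al.~\cite{kabra} also ask that every point with Pareto-optimal scores be Pareto-optimal in $\F$.
One additional score, $\sum_if_i$, secures this for any monotone design.
Indeed, if $f'\ge f$ and $f'\ne f$, then no score falls and the sum strictly rises.
\end{remark}

\subsection{Budgets dictate the trade-off}

Throughout these examples we assume $d\ge Ck\log^2(2k)$.

\begin{example}[Identical tasks $\implies$ a $\sqrt{t/k}$ share of effort can be diverted]
An agent chooses efforts $e\in\R^d_+$ with $\sum_ie_i\le1$.
Its metrics are $f_i=g(e_i)$, where $g$ is strictly increasing and $g(0)=0$.
Group maxima of metrics rise exactly when group maxima of efforts do, so we may apply \eqref{eq:design} to efforts.
The $m$-th largest effort is at most $1/m$.
Under $S^{(K)}$, an unnoticed move therefore withdraws at most
\[
  \sum_{s\le t}\frac1{\sqrt{Ks}}\le2\sqrt{t/K}
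\]
effort from any $t\le K$ tasks.
The agency does not need to know $g$.

Conversely, any $k$ monotone scores of the metrics are monotone scores of the efforts.
Let $K=\lceil Ck\log(2k)\rceil$ and $t\le k$, and put $m=\lceil\sqrt{Kt}\,\rceil\le K\le d$.
Apply Theorem~\ref{thm:lower} to the vector with $m$ entries equal to $1/m$.
It gives an unnoticed move that withdraws at least $t/m\ge\frac12\sqrt{t/K}$ effort from $t$ tasks.
\end{example}

\begin{example}[$\ell_p$ budget and $\ell_q$ loss $\implies$ a transition at $q=2p$]\label{ex:lp}
Let $\F=\{f\ge0:\norm{f}_p\le1\}$ and measure the loss in $\ell_q$, where $1\le p<q\le\infty$.
Put
\[
  \gamma=\min\Bigl\{\frac1p-\frac1q,\ \frac1{2p}\Bigr\}.
\]
We claim that $\frac12K^{-\gamma}\le\Psi_K(\F)\le K^{-\gamma}$ for every integer $1\le K\le d$.

The sorted vector $(v_{[t]}^p)_t$ is a convex combination of zero and the vectors with $m$ leading entries equal to $1/m$.
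The $p$-th power of the norm in \eqref{eq:psi} is a convex function of this sorted vector.
The supremum is therefore attained at a vector with $m$ equal nonzero entries, which gives
\[
  \Psi_K(\F)=\max_{\sqrt K\le m\le d}\ m^{-1/p}\,\min\{m,\lfloor m^2/K\rfloor\}^{1/q}.
\]
Without the floor, this expression is a power of $m$ on $[\sqrt K,K]$ and is decreasing for $m\ge K$.
Its values at $\sqrt K$ and $K$ give the upper bound.
The choices $m=\lceil\sqrt K\,\rceil$ and $m=K$ give the lower bound.

By Theorem~\ref{thm:frontier}, $\eps_k(\F)=k^{-\gamma}$ up to powers of $\log d$.
For $q<2p$, the bound comes from about $k$ small losses.
For $q>2p$, it comes from a single large loss.
\end{example}

\begin{example}[Quadratic costs $\implies$ linear scores fail]\label{ex:linear}
Take $p=2$ and $q=\infty$ above, so that $\gamma=1/4$.
Let $S$ be any linear map to $\R^k$, and let $\Pi$ be the orthogonal projection onto its kernel.
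Its trace is at least $d-k$, so $\Pi_{ii}\ge1-k/d$ for some $i$.
Let $g$ be the $i$-th column of $\Pi$, scaled to unit length, so that $g_i=\sqrt{\Pi_{ii}}$.
The points $f=g_+$ and $f'=(-g)_+$ are feasible and have equal scores.
Hence $\Loss(S)\ge\sqrt{1-k/d}$.
\end{example}

Some dependence on $d$ remains even for nonlinear scores.
For a fixed tolerance, Spencer's theorem on scrambling orders~\cite{spencer} determines it.

\begin{proposition}\label{prop:loglog}
Fix $1\le p<\infty$ and $0<\eps<2^{-1/p}$.
On $\F=\{f\ge0:\norm{f}_p\le1\}$, the least number of monotone scores with $\ell_\infty$ loss at most $\eps$ is $\Theta_{p,\eps}(\log\log d)$ as $d\to\infty$.
\end{proposition}

For $p=2$, the argument of Example~\ref{ex:linear} shows that linear designs need $(1-\eps^2)d$ scores.
The gap is doubly exponential.

\section{Minimal design problem for general metrics}\label{sec:general}

We now keep free disposal and drop exchangeability.

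\subsection{Sparsity determines the number of scores up to a square}

The worst error in approximating a feasible point by its $k$ largest coordinates is
\begin{equation}\label{eq:sigma}
  \sigma_k(\F)=\sup_{v\in\F}\ \norm{(v_{[k+t]})_{t=1}^d}.
\end{equation}
The retained coordinates may differ from point to point, so $\sigma_k(\F)$ can be small when $\F$ is far from every low-dimensional subspace.

\begin{theorem}\label{thm:sparse}
For every $\F$ with free disposal and every symmetric norm,
\[
  \eps_k(\F)\ge\tfrac12\sigma_k(\F)
  \qquad\text{and}\qquad
  \Loss\bigl(S^{(4k^2)}\bigr)\le2\sigma_k(\F).
\]
Thus one design with $O(k^2\log(2k)\log(2d))$ scores has loss at most $4\eps_k(\F)$ for all such sets and norms.
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lem:halving}.
For the second, let $K=4k^2$ and take an unnoticed move from $f$ to $f'$.
For $t\le k$ we have $\sqrt{Kt}\ge k+t$, so the $t$-th largest loss is at most $f'_{[k+t]}$.
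For $t>k$ it is at most $f_{[t]}$.
Each of the two parts has norm at most $\sigma_k(\F)$.
\end{proof}

No bound that depends only on sparsity can avoid the square.
Consider $\ell_\infty$ loss below $1$.
The set $[0,1]^n\times\{0\}^{d-n}$ needs $n$ scores.
The set of all vectors in $[0,1]^d$ with at most $n$ nonzero entries has the same values $\sigma_k$.
For $d\ge n^2$, Theorem~\ref{thm:lower} shows that it needs $n^2$ scores up to logarithmic factors, in agreement with~\cite{dushnik}.

\subsection{A near-minimal design for additive budgets}

Suppose that metric $i$ has its own nondecreasing cost $c_i:\R_+\to\R_+$, with $c_i(0)=0$, and let
\[
  \F=\Bigl\{f\in\R^d_+:\sum_ic_i(f_i)\le1\Bigr\}.
\]
For a tolerance $\eps>0$ and an integer $n\ge1$, let $I_n=\{i:c_i(\eps)\le1/n\}$.
Define
\begin{equation}\label{eq:kappa}
  \kappa(\eps)=\max_{n\ge1}\ \min\{n^2,|I_n|\}.
\end{equation}
Roughly, this is the largest $\kappa$ such that each of $\kappa$ metrics can be raised to $\eps$ with a $1/\sqrt\kappa$ share of the budget.

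\begin{theorem}\label{thm:additive}
Let $\F$ be an additive budget as above, measure the loss in $\ell_\infty$, and suppose that $\kappa=\kappa(\eps)\ge1$.
Then $O(\kappa\log(2\kappa)\log(2d))$ monotone scores achieve loss at most $\eps$.
Any $k$ monotone scores with loss less than $\eps$ satisfy $Ck\log^2(2k)>\kappa$.
\end{theorem}
\begin{proof}
Let $n=\lfloor\sqrt\kappa\rfloor+1$.
Since $n^2>\kappa$, we have $|I_n|\le\kappa$.
Publish the metrics in $I_n$, and apply Algorithm~\ref{alg:design} with $K=n^2$ to the others, if there are any.
At a feasible point, fewer than $n$ of the other metrics reach $\eps$.
By \eqref{eq:design} with $t=1$, none of them loses more than $\eps$ in an unnoticed move.

Conversely, suppose that $\kappa\ge Ck\log^2(2k)$, and let $n$ attain the maximum in \eqref{eq:kappa}.
Restrict to the coordinates in $I_n$, of which there are at least $\kappa$.
Let $v$ have $\lceil\sqrt\kappa\,\rceil\le n$ entries equal to $\eps$ and the rest zero.
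Every point of $\F_v$ on these coordinates is feasible.
Theorem~\ref{thm:lower}, with $K=\kappa$ and $t=1$, gives an unnoticed move with loss at least $\eps$.
\end{proof}

\section{Conclusion}

For exchangeable metrics with free disposal, a square-root law describes what $k$ monotone scores can protect, and group maxima attain it up to logarithmic factors.
Two gaps remain.
First, we have not determined the logarithmic factors, and Proposition~\ref{prop:loglog} shows that our design can be improved when the tolerance is fixed.
Second, for general sets with free disposal our bounds differ by a square, and closing this gap needs a finer parameter than sparsity.
It would also be useful to extend the lower bound to metrics that are tied together by common causes, where free disposal fails.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{The design}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
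The algorithm uses $O(\log(2K))$ values of $n$, which gives the number of scores.
For $t>d$, inequality \eqref{eq:design} is trivial.
Fix $t\le\min\{K,d\}$, and let $n$ be the least power of two with $n\ge\sqrt{Kt}$.
The algorithm uses this value of $n$, and we have $t\le n$ and $n^2\le4Kt$.

Consider sets $T,Y\subseteq[d]$ with $|T|=t$ and $|Y|\le n$.
Say that a group $R$ \emph{isolates} $(T,Y)$ if $R\cap(T\cup Y)=\{i\}$ for some $i\in T$.
A random group of density $1/(2n)$ does so with probability at least
\[
  \frac t{2n}\Bigl(1-\frac1{2n}\Bigr)^{2n-1}\ge\frac t{2en}\ge\frac n{8eK}.
\]
Since $90/(8e)>4$, the probability that no drawn group isolates $(T,Y)$ is at most $(d+1)^{-4n}$.
There are at most $(d+1)^{2n}$ pairs $(T,Y)$.
Summing over $t$ and using $n\ge t$, the probability that some pair is not isolated is at most
\[
  \sum_{t\ge1}(d+1)^{-2t}<\frac1{d^2}.
\]

Suppose that all pairs are isolated, and let $S(f')\ge S(f)$.
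Let $T$ index the $t$ largest losses, and let $Y$ index the $\min\{n,d\}$ largest coordinates of $f'$.
Take a group $R$ with $R\cap(T\cup Y)=\{i\}$ and $i\in T$.
Then
\[
  f_i\le S_R(f)\le S_R(f')\le\max\{f'_i,\,f'_{[n+1]}\}.
\]
Hence $(f_i-f'_i)_+\le f'_{[n+1]}\le f'_{[\sqrt{Kt}]}$.
Since $i\in T$, the same bound holds for the $t$-th largest loss.
\end{proof}

\subsection{The square-root law}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct the move in five steps.

\paragraph*{Step 1: Labels and heights}
Let $L=\lfloor\log_4k\rfloor+1$, so that
\[
  k<4^L,\qquad 2^L\le2\sqrt k,\qquad L\le\log(2k).
\]
Let $M$ be the power of two with $4\sqrt{kL}\le M<8\sqrt{kL}$, and let $W=\lceil\log(8k)\rceil$.
For a sufficiently large absolute constant $C$, the hypotheses give
\begin{equation}\label{eq:large}
  \sqrt K\ge260M
  \qquad\text{and}\qquad
  128M2^L+kW^2\le d/2.
\end{equation}

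We give each coordinate a \emph{label} in $\{0,1,\dots,L\}$.
Label $0$ has height $h(0)=0$.
Label $a\ge1$ has height
\[
  h(a)=v_{[m_a]},\qquad\text{where } m_a=130M2^a.
\]
For a vector $z$ of labels, write $h(z)=(h(z_i))_i$.
We use the following test for feasibility.
\begin{quote}
$(\ast)$ If for each $a\ge1$ at most $65M2^a$ coordinates of $z$ have label $a$, then $h(z)\in\F_v$.
\end{quote}
To check it, list the nonzero labels of $z$ in increasing order, so that their heights are nonincreasing.
If the $n$-th label is $a$, then $n\le\sum_{b=1}^a65M2^b\le m_a$, so its height is at most $v_{[n]}$.

Let $\Gamma$ be the finite set of all vectors $h(z)$.
Extend each score from $\Gamma\cap\F_v$ to $\Gamma$ by
\[
  S_j(g)=\max\{S_j(g'):g'\in\Gamma\cap\F_v,\ g'\le g\}.
\]
The set on the right contains $g'=0$.
The extension is monotone and agrees with $S_j$ on $\Gamma\cap\F_v$.
Put $s_j(z)=S_j(h(z))$.

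\paragraph*{Step 2: A random move}
For $1\le a\le L$, set
\[
  c(a)=\log M-a,\qquad q(a)=\frac{16\cdot4^a}d,\qquad p(a)=\frac{32M2^a}d=2\cdot2^{c(a)}q(a).
\]
Set $c(0)=0$.
Each $c(a)$ with $a\ge1$ is a positive integer, because $M\ge2^{L+1}$.
By \eqref{eq:large}, we have $\sum_{a\ge1}q(a)\le\sum_{a\ge1}p(a)\le1/4$.
Assign the remaining probability to label $0$ in both $p$ and $q$.
Draw independent label vectors $x$ and $y$, whose coordinates are i.i.d.\ from $q$ and from $p$ respectively.

\paragraph*{Step 3: Repairs}
Define
\[
  \cost(y,z)=\sum_{i:\,z_i\ne y_i}c(z_i).
\]
For each score $j$ and each integer $w\ge0$, let $z^{j,w}$ maximize $s_j(z)$ subject to $\cost(y,z)\le w$.
Break ties by a fixed rule, so that $z^{j,w}$ depends on $y$ but not on $x$.
Call coordinate $i$ an \emph{insertion} of $z^{j,w}$ if $z_i^{j,w}\notin\{0,y_i\}$.
There are at most $w$ insertions, and at most $\lfloor w/c(a)\rfloor$ of them have label $a$.

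Let $D_j$ be the least value of $\cost(y,z)$ among all $z$ with $s_j(z)\ge s_j(x)$.
Put $z^j=z^{j,D_j}$.
Then
\begin{equation}\label{eq:repair}
  s_j(z^j)\ge s_j(x).
\end{equation}
Lemma~\ref{lem:repair} gives $\Pr[D_j\ge w]\le2\cdot2^{-w}$.
Let $N_a$ be the total number of insertions with label $a$ in $z^1,\dots,z^k$.
It follows that
\begin{equation}\label{eq:insertions}
  \E N_a\le\sum_{j=1}^k\sum_{n\ge1}\Pr[D_j\ge n\,c(a)]\le4k\,2^{-c(a)}=\frac{4k2^a}M.
\end{equation}

Finally, let $H$ consist of the coordinates where $y$ is nonzero, together with the insertions of all $z^{j,w}$ with $j\le k$ and $w\le W$.
The set $H$ depends only on $y$.

\paragraph*{Step 4: A good outcome}
Consider the following four events, in which $a$ ranges over $1,\dots,L$.
\begin{enumerate}
  \item[(E1)] \emph{For each $a$, at most $64M2^a$ coordinates of $y$ have label $a$.}
  The count is binomial with mean $32M2^a$.
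  By Chebyshev's inequality, (E1) fails with probability at most $\sum_a(32M2^a)^{-1}\le1/128$.

  \item[(E2)] \emph{For each $a$, we have $N_a\le M2^a$.}
  By \eqref{eq:insertions} and Markov's inequality, (E2) fails with probability at most $4kL/M^2\le1/4$.

  \item[(E3)] \emph{For each $j$, we have $D_j\le W$.}
  This fails with probability at most $k2^{-W}\le1/8$.

  \item[(E4)] \emph{For each $a$, at least $4^a$ coordinates outside $H$ have label $a$ in $x$.}
  Condition on any $y$ that satisfies (E1).
  Then $|H|\le128M2^L+kW^2\le d/2$ by \eqref{eq:large}.
  Since $x$ is independent of $y$, the count is binomial with mean $\mu\ge8\cdot4^a$.
  By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $4/\mu$.
  So (E4) fails with conditional probability at most $\frac12\sum_a4^{-a}\le1/6$.
\end{enumerate}
These probabilities sum to less than $1$.
Fix $x$ and $y$ for which all four events hold.

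\paragraph*{Step 5: The move}
For each $a$, use (E4) to choose $4^a$ coordinates outside $H$ that have label $a$ in $x$.
Let $f$ agree with $h(x)$ on the chosen coordinates and be zero elsewhere.
Since $4^a\le M2^a$, the test $(\ast)$ gives $f\in\F_v$.

Let $f'$ be the coordinatewise maximum of $h(z^1),\dots,h(z^k)$.
Each positive coordinate of $f'$ is the height of a label that comes from $y$ or from an insertion.
Choose one such label at each of these coordinates.
By (E1) and (E2), label $a$ is chosen at most $65M2^a$ times, so $f'\in\F_v$ by $(\ast)$.
By (E3), the support of $f'$ lies in $H$, and so it is disjoint from the support of $f$.

Both $f$ and $f'$ lie in $\Gamma\cap\F_v$.
Monotonicity and \eqref{eq:repair} give, for every $j$,
\[
  S_j(f')\ge s_j(z^j)\ge s_j(x)\ge S_j(f).
\]
Given $t\le k$, choose $a\le L$ with $4^{a-1}\le t<4^a$.
By \eqref{eq:large}, we have $m_a=260M2^{a-1}\le\sqrt{Kt}$.
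At least $4^a$ coordinates of $f$ equal $h(a)$, and therefore
\[
  f_{[t]}\ge h(a)=v_{[m_a]}\ge v_{[\sqrt{Kt}\,]}.\qedhere
\]
\end{proof}

\subsection{Halving}

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
We follow the consensus-halving argument of~\cite{simmons,goldberg}.
For $\rho\in[0,1]^d$, let $V(\rho)=\E\,S(v_T)$, where $T$ contains each $i$ independently with probability $\rho_i$.
The map $V$ is continuous and monotone.
At the indicator vector of a set $T$, it equals $S(v_T)$.

Given a unit vector $u\in\R^{k+1}$, cut $[0,d]$ into consecutive intervals of lengths $du_1^2,\dots,du_{k+1}^2$.
Let $\rho_i(u)$ be the length of the part of $[i-1,i]$ covered by intervals with $u_j>0$.
Then $\rho$ is continuous and $\rho(-u)=\mathbf 1-\rho(u)$.
The Borsuk--Ulam theorem gives a point $u$ with $V(\rho(u))=V(\mathbf 1-\rho(u))$.

Let $A=\{i:\rho_i(u)=1\}$ and $B=\{i:\rho_i(u)=0\}$, and let $J$ be the rest.
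There are $k$ cuts, so $|J|\le k$.
Monotonicity gives
\[
  S(v_{A\cup J})\ge V(\rho(u))=V(\mathbf 1-\rho(u))\ge S(v_B),
\]
and the same holds with $A$ and $B$ exchanged.
The two moves have losses $v_B$ and $v_A$, so $\norm{v_{A\cup B}}\le2\,\Loss(S)$.
Finally, the $t$-th largest entry of $v_{A\cup B}$ is at least $v_{[k+t]}$ for every $t$.
\end{proof}

\subsection{Fixed tolerance}

\begin{proof}[Proof of Proposition~\ref{prop:loglog}]
Call a family of linear orders on $[d]$ \emph{$s$-scrambling} if, whenever $|Y|\le s$ and $i\notin Y$, some order places $i$ above all of $Y$.
For each fixed $s\ge2$, the smallest such family has size $\Theta_s(\log\log d)$~\cite{spencer}.

For the upper bound, take such a family with $s=\lceil\eps^{-p}\rceil$.
For each order and each positive multiple $\tau\le1$ of $\eps$, publish the highest position in that order of a metric exceeding $\tau$.
Publish $0$ if no metric exceeds $\tau$.
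These scores are monotone.
Suppose that $f_i-f'_i>\eps$.
Then $f'_i\le\tau<f_i$ for one of the thresholds $\tau$.
The set $Y=\{l:f'_l>\tau\}$ omits $i$ and has at most $s$ elements.
For an order that places $i$ above $Y$, the score is strictly larger at $f$ than at $f'$.

For the lower bound, let $v=2^{-1/p}\mathbf 1$, so that $v_Y\in\F$ whenever $|Y|\le2$.
For each score $S_j$, order the metrics $i$ by the value $S_j(v_{\{i\}})$, breaking ties arbitrarily.
If $i\notin Y$ and $|Y|\le2$, then the move from $v_{\{i\}}$ to $v_Y$ loses more than $\eps$.
Some score $j$ therefore satisfies $S_j(v_{\{i\}})>S_j(v_Y)\ge S_j(v_{\{l\}})$ for all $l\in Y$.
Hence the $k$ orders are $2$-scrambling.
\end{proof}

\section{Technical Lemmas}\label{app:lemmas}

Let $p$ and $q$ be probability distributions with full support on $\{0,\dots,L\}$.
Let $c\ge0$ be a function on this set such that
\begin{equation}\label{eq:ratio}
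  c(0)=0\qquad\text{and}\qquad p(a)\ge2\cdot2^{c(a)}q(a)\quad\text{for all } a\ne0.
\end{equation}
Write $P$ and $Q$ for the corresponding product measures on $\{0,\dots,L\}^d$.
For a non-empty subset $\U$ of this space, define
\[
  D(y,\U)=\min_{z\in\U}\ \sum_{i:\,z_i\ne y_i}c(z_i).
\]
The next bound does not depend on $d$.
Its proof uses Talagrand's induction on coordinates~\cite{talagrand}.

\begin{lemma}\label{lem:concentration}
For every non-empty $\U$, we have $\E_{y\sim P}\,4^{D(y,\U)}\le Q(\U)^{-2}$.
\end{lemma}
\begin{proof}
The case $d=0$ is trivial.
For $d\ge1$, let $\U_a$ be the section of $\U$ with last coordinate $a$.
Let $u_a$ be its measure under the $(d-1)$-fold product of $q$.
Put
\[
  \mu=\max_a\,2^{-c(a)}u_a>0,\qquad g(a)=\max\{1,\,u_a/\mu\}.
\]
Then $1\le g(a)\le2^{c(a)}$, and in particular $g(0)=1$.

Condition on $y_d=a$.
One way to reach $\U$ is to keep the last coordinate and move the others into $\U_a$.
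If $u_a>0$, the induction hypothesis then bounds the conditional expectation of $4^{D(y,\U)}$ by $u_a^{-2}$.
Another way is to set the last coordinate to a label $b$ that attains $\mu$, and to move the others into $\U_b$.
This gives the bound $4^{c(b)}u_b^{-2}=\mu^{-2}$.
The better of the two bounds is $(\mu g(a))^{-2}$.

Let $A=\sum_aq(a)(g(a)-1)\ge0$.
Using $1\le g(a)\le2^{c(a)}$ and \eqref{eq:ratio}, we get
\[
  \mu^2\,\E\,4^{D(y,\U)}
  \le\sum_a\frac{p(a)}{g(a)^2}
  \le\sum_a\frac{p(a)}{g(a)}
  =1-\sum_{a\ne0}\frac{p(a)}{g(a)}\bigl(g(a)-1\bigr)
  \le1-2A.
\]
On the other hand, $Q(\U)=\sum_aq(a)u_a\le\mu(1+A)$.
Therefore
\[
  Q(\U)^2\,\E\,4^{D(y,\U)}\le(1+A)^2(1-2A)=1-3A^2-2A^3\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:repair}
Let $s$ be any real function on $\{0,\dots,L\}^d$, and let $x\sim Q$ and $y\sim P$ be independent.
Put $\U_x=\{z:s(z)\ge s(x)\}$.
Then for every $w\ge0$,
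\[
  \Pr\bigl[D(y,\U_x)\ge w\bigr]\le2\cdot2^{-w}.
\]
\end{lemma}
\begin{proof}
The set $\U_x$ contains $x$, so it is non-empty.
Let $U=Q(\U_x)$.
The sets $\U_x$ are nested, so all points $x$ with $Q(\U_x)\le u$ lie in a single set of measure at most $u$.
Thus $\Pr[U\le u]\le u$, which means that $U$ stochastically dominates a uniform variable on $[0,1]$.

Given $x$, Lemma~\ref{lem:concentration} and Markov's inequality bound the probability in question by $\min\{1,(2^wU)^{-2}\}$.
This is a nonincreasing function of $U$.
Hence
\[
  \Pr\bigl[D(y,\U_x)\ge w\bigr]\le\int_0^1\min\{1,(2^wu)^{-2}\}\,du\le2\cdot2^{-w}.\qedhere
\]
\end{proof}

\end{document}
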